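# On the Limits of Consistent Nested Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary Monte Carlo converges whenever its target is well defined. Convergence proofs for nested Monte Carlo need further assumptions, and we ask which restrictions are unavoidable for any sampling method. We consider expectations nested to any fixed depth, with scalar inner values lying in open intervals. The functions that link successive layers come from prescribed families, each with at most countably many discontinuous members. We give a necessary and sufficient condition on these families for some scheme to be consistent on every well-defined problem. When the condition holds, a non-adaptive scheme converges almost surely. When it fails, no adaptive scheme is consistent, even in probability. In particular, no scheme is consistent for the expected logarithm of the conditional mean of an arbitrary positive integrable variable. Repeatedly thresholded conditional probabilities can be estimated consistently exactly when the inequalities are all $>$ or all $\geq$. For continuous links, an $L\log L$ moment at every layer removes the obstruction.

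## 1 Introduction

The strong law of large numbers makes Monte Carlo (MC) a general-purpose method: one procedure converges for every integrable target. A probabilistic programming system that permits nested queries would ideally offer the same guarantee.

Rainforth, Cornish, Yang and Wood [1] studied nested Monte Carlo (NMC), in which an inner sample mean is passed through a function $f$ and averaged again. They gave a convergence result under an "expected continuity" assumption, and left a full characterisation of suitable $f$ open. They also showed, under a condition on the sign of the bias, that general-purpose nested schemes are biased, and noted that consistent estimation may remain possible.

Later work gives sufficient conditions and rates for NMC, including under repeated nesting [2–4], and faster or unbiased multilevel estimators [5–7]. These results assume regularity of $f$ or of the distributions. There are also lower bounds on the cost of particular nested problems [8], and impossibility results for non-negative unbiased estimators [9]. None of these works determines when a consistent method exists.

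We answer this question for the scalar problems of Section 2, at every depth and over all schemes that access the distributions by sampling. The answer is a recursion from the innermost layer outwards. It records how far an inner expectation can move under changes to the model that a finite sample cannot detect, and requires the next function to tolerate those movements. Functions that are harmless separately can fail this test when composed.

The closest earlier work concerns testing without nesting. Le Cam and Schwartz [10] gave an abstract topological criterion for consistency. Following Cover [11], Dembo and Peres [12] determined which hypotheses about a single mean can be decided in the limit, and showed that the answer depends on the moments assumed; see [13] for recent developments. We borrow from this literature the Baire category argument and the search through a list of closed sets.

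Several other ingredients are also established. Moving a mean by rare large values goes back to Bahadur and Savage [14]. Donoho [15] connected semicontinuity with one-sided inference, and related continuity and monotonicity requirements occur in computable analysis [16]. We represent models by nested distributions, as in [17]. Our contribution is to determine what taking a further expectation does to these properties, and so to obtain an exact criterion in terms of the linking functions alone.

## 2 Problem Formulation

Fix a depth $D\geq1$, and let $y_0,\dots,y_D$ be generated successively from distributions $p(y_k\mid y_{0:k-1})$. Our target is $I=\gamma_0$, where

$$
\begin{aligned}
\gamma_D(y_{0:D-1})&=\mathbb E[\phi(y_{0:D})\mid y_{0:D-1}],\\
\gamma_k(y_{0:k-1})&=\mathbb E\big[f_k\big(y_{0:k},\gamma_{k+1}(y_{0:k})\big)\mid y_{0:k-1}\big],\qquad 0\le k<D.
\end{aligned}\tag{1}
$$

The case $D=1$ is the scalar problem of [1]. We call $f_k(y_{0:k},\cdot)$ a *link*. A class of problems is specified by:

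- a non-empty open interval $H_D$ containing the values of $\phi$;
- for each $k<D$, a family $\mathcal F_k$ of permitted links, which are real Borel functions on an open interval $J_k$.

Each family must contain a non-constant link and at most countably many discontinuous links. We give its continuous members the topology of locally uniform convergence, and adjoin the others as a separate discrete set.

For $k<D$, let $H_k$ be the open interval between the infimum and supremum of all values taken by links in $\mathcal F_k$. We assume $J_k\subseteq H_{k+1}$. This excludes only unattainable arguments and the endpoints of $H_{k+1}$. An endpoint can be made interior by adding constant links, or by widening $H_D$.

A *model* consists of the distributions $p$, a measurable $\phi$ and a measurable choice of links. It is *well posed* if, almost surely, each $\gamma_{k+1}$ lies in $J_k$ and each conditional expectation in (1) converges absolutely.

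A *scheme* is a sequence of randomised procedures with outputs $\hat I_n$. Each knows $\phi$ and the $f_k$. It may repeatedly choose any history $y_{0:k-1}$ and obtain a fresh draw from $p(\cdot\mid y_{0:k-1})$. Its choices may be adaptive and its cost is unrestricted, but it must halt almost surely. A scheme is *consistent* on a set of models if $\hat I_n\to I$ in probability for each of them. Unless stated otherwise, this set consists of all well-posed models in the class.

Section 3 illustrates the obstruction for the logarithm. Section 4 states the criterion and its sufficiency, and Section 5 its necessity. Section 6 evaluates it in several cases. Proofs are given in the appendices.

## 3 The Logarithm of an Expectation

A real function is of *Baire class one* if it is a pointwise limit of continuous functions. On a non-empty compact metric space, such a function has a point of continuity. Our lower bounds use the following version of a standard observation.

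**Lemma 1.** *Fix $\phi$ and the $f_k$, and let all $y_k$ be integer valued. Consider well-posed models $p_\omega$ indexed by a compact metric space, with every transition probability continuous in $\omega$ and with $I(\omega)$ bounded. If a scheme is consistent on these models, then $I(\omega)$ is of Baire class one.*

Take $\Omega=\{0,1\}^{\mathbb N}$. For $j\geq1$, let $F_j$ be the closed set of sequences whose last one is in position $j$, and put $F=\bigcup_jF_j$. Both $F$ and its complement are dense. Let $n_j(\omega)$ be the least $n\ge1$ such that no element of $F_j$ begins with $\omega_{1:n}$, with $n_j=\infty$ on $F_j$.

Draw $y=j$ with probability $2^{-j}$. Given $y=j$, let $z=n_j(\omega)$ with probability $2^{-n_j(\omega)}$, and let $z=0$ otherwise. These probabilities are continuous in $\omega$. Put $\epsilon_j=\exp(-2^j)$ and

$$
\phi(j,0)=\epsilon_j,\qquad \phi(j,n)=\epsilon_j+2^n(1-\epsilon_j)\quad(n\geq1).
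$$

Then $\gamma(j)=\mathbb E[\phi\mid y=j]$ equals $\epsilon_j$ if $\omega\in F_j$, and equals $1$ otherwise. Hence

$$
I(\omega)=\mathbb E\log\gamma(y)=-\mathbf 1_F(\omega).
$$

This function is nowhere continuous, so no scheme is consistent on this family. Yet every member has $\phi>0$, $\mathbb E\phi\leq1$ and $\mathbb E|\log\gamma(y)|\leq1$.

Two features cause the failure. The inner mean can increase undetectably, and such an increase can erase an arbitrarily large value of $|f|$.

## 4 Convergence of Nested Estimation

We describe undetectable changes in $\gamma_k$ by *envelopes* $L_k(v)\leq v\leq U_k(v)$, for $v\in H_k$. They are defined for $k=D,D-1,\dots,0$.

If $H_k$ is unbounded above, set $U_k\equiv+\infty$. If it is unbounded below, set $L_k\equiv-\infty$. At $k=D$, any envelope not fixed by these rules is the identity, $\mathrm{id}$.

For $k<D$, a *move* $(x;x_n)$ at layer $k$ is a point $x\in J_k$ and a sequence $x_n\in J_k$ such that either

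- $x_n\to x$; or
- $x_n\equiv x'$ for some $x'$ with $L_{k+1}(x)<x'<U_{k+1}(x)$.

We call the second kind a *step* from $x$ to $x'$. If $H_k$ is bounded above, define

$$
U_k(v)=\sup\Big\{\sum_i\lambda_i\limsup_n h_i(x_{i,n})\;:\;\sum_i\lambda_i h_i(x_i)=v\Big\}.\tag{2}
$$

The supremum is over finite lists of links $h_i\in\mathcal F_k$, moves $(x_i;x_{i,n})$ and positive weights $\lambda_i$ summing to one. If $H_k$ is bounded below, define $L_k$ in the same way using $\inf$ and $\liminf$.

Layer $k<D$ is *admissible* if the following hold.

- **(A1)** Every link in $\mathcal F_k$ is of Baire class one.
- **(A2)** If $U_{k+1}\neq\mathrm{id}$, every link is left-continuous. If $L_{k+1}\neq\mathrm{id}$, every link is right-continuous.
- **(A3)** There is $C<\infty$ such that, for every link $f$ and every move,
$$|f(x)|\leq C\big(1+\liminf_n|f(x_n)|\big).$$

**Theorem 1.** *For a class as in Section 2, suppose that every layer is admissible. Then there is a non-adaptive scheme such that $\hat I_n\to I$ almost surely for every well-posed model.*

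*Remark 1.* The scheme draws the same kind of sample tree as NMC, but processes it differently. It can succeed where expected continuity fails. For example, let $D=1$, $f(x)=\mathbf 1\{x>1/2\}$, and let $\phi$ be a fair coin independent of $y_0$. NMC tends in probability to $1/2$ as both sample sizes grow, although $I=0$. Theorem 1 covers this link for all $[0,1]$-valued $\phi$.

For continuous links, a moment assumption can replace admissibility.

**Theorem 2.** *For a class as in Section 2, suppose that every link is continuous. There is a non-adaptive scheme that converges almost surely on every well-posed model in which each of the $D+1$ integrands $G$ in (1) satisfies $\mathbb E[|G|\log(1+|G|)]<\infty$.*

In particular, the $L^2$ assumptions of [1] and continuity suffice for consistent estimation in our setting. The example of Section 3 necessarily uses heavy tails.

## 5 The Inherent Inconsistency of Nested Inference

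The condition in Theorem 1 cannot be weakened, even if we allow adaptive sampling and ask only for convergence in probability.

**Theorem 3.** *For a class as in Section 2, suppose that some layer is not admissible. Then there are fixed functions $\phi,f_0,\dots,f_{D-1}$ in the class, with integer-valued $y_k$, such that no scheme is consistent for all distributions that make the model well posed.*

Together, Theorems 1 and 3 show that **a consistent scheme exists if and only if every layer is admissible**.

*Remark 2.* Averaging independent copies of an integrable unbiased estimator gives a consistent scheme. Theorem 3 therefore also excludes unbiased estimation over these classes, including by Russian roulette. It needs no condition on the sign of the bias, and its links do not depend on the unknown $\gamma$.

## 6 Applications of the Criterion

For a single nesting and a single link, the criterion is as follows.

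**Corollary 1.** *Let $D=1$, $\mathcal F_0=\{f\}$ and $J_0=H_1=H$. A consistent scheme exists exactly under the condition below, where $C$ is some finite constant.*

| Range $H$ of $\phi$ | Condition on $f$ |
|---|---|
| Bounded | Baire class one, and $\lvert f(x)\rvert\le C(1+\liminf_{x'\to x}\lvert f(x')\rvert)$ for all $x$ |
| $(0,\infty)$ | Left-continuous, and $\lvert f(x)\rvert\le C(1+\lvert f(x')\rvert)$ whenever $x<x'$ |
| $\mathbb R$ | Continuous and bounded |

For positive $\phi$, this permits $x\log x$, $\log(1+x)$ and $e^x$, and excludes $\log x$ and $1/x$. The last row excludes even $f(x)=x$. This is because well-posedness requires only conditional integrability of $\phi$, so the two expectations cannot always be merged.

For bounded links, only four states need to be tracked. Call a layer *exact* if both its envelopes are the identity, *lower* if only $L_k$ is, *upper* if only $U_k$ is, and *free* otherwise. Layer $D$ is exact when $H_D$ is bounded.

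**Corollary 2.** *If each family $\mathcal F_k$ is uniformly bounded, admissibility and the states are determined by the following table.*

| State of layer $k+1$ | Layer $k$ is admissible iff every link is | Its state is then |
|---|---|---|
| Exact | of Baire class one | exact if all links are continuous; otherwise lower if all are lower semicontinuous, upper if all are upper semicontinuous, and free in the remaining case |
| Lower | left-continuous | lower if all are non-decreasing; upper if all are non-increasing; otherwise free |
| Upper | right-continuous | upper if all are non-decreasing; lower if all are non-increasing; otherwise free |
| Free | continuous | free |

Consider a chain of agents, each of whom acts when the next is sufficiently likely to act. Whether their behaviour can be estimated depends on how they break ties.

**Corollary 3.** *Let each $f_k$ be a fixed function $\mathbf 1\{x>c_k\}$ or $\mathbf 1\{x\geq c_k\}$, with $c_k\in(0,1)$. A scheme consistent for all models with $\phi\in[0,1]$ exists if and only if the inequalities are all strict or all weak.*

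For example, with $\gamma_2=\mathbb E[\phi\mid y_0,y_1]$, one scheme consistently estimates

$$\mathbb P\big(\mathbb P(\gamma_2>\tfrac12\mid y_0)>\tfrac12\big)$$

for every such model. No scheme does so for

$$\mathbb P\big(\mathbb P(\gamma_2>\tfrac12\mid y_0)\geq\tfrac12\big).$$

For unbounded links the size of the envelopes also matters, even when all links are analytic. Let $D=2$, take all intervals to be $(0,\infty)$, and let $f_1(x)=x(2+\sin x)$. Since $f_1(x')\geq f_1(x)/3$ for $x'>x$, layer 1 is admissible and $L_1(v)\geq v/3$. Every outer link $f_0(x)=x^r$ with $r>0$ is therefore admissible.

However, $L_1(3x)\leq x+\pi$ for $x\in\pi/2+2\pi\mathbb N$. For large such $x$, the step from $3x$ to $2x$ shows that $f_0=\exp$ violates (A3). If $f_1$ is replaced by the faster-growing link $x^2$, then $L_1=\mathrm{id}$ and $f_0=\exp$ becomes admissible.

## 7 Conclusions

For the scalar classes considered here, we have determined exactly when general-purpose consistent nested estimation is possible. Heavy-tailed inner weights can rule it out after one nesting, and conflicting tie-breaking rules can do so after two. Other problems on which NMC fails do admit consistent schemes.

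Our positive results establish existence, without a rate or an efficient implementation. We have not characterised vector-valued inner expectations or families with uncountably many discontinuous links.

## Appendix A. Proof of Almost Sure Convergence (Theorem 1)

We use the following standard facts about separable metrisable spaces [18, §§17, 23, 24].

- A real function is of Baire class one if and only if the preimage of every open set is $F_\sigma$. It therefore suffices to check this property on each member of a countable closed cover.
- These functions form an algebra that is closed under uniform limits and contains the semicontinuous functions.
- A non-negative lower semicontinuous function is an increasing limit of non-negative bounded continuous functions.
- If $h$ is lower semicontinuous and bounded below, then $\mu\mapsto\int h\,d\mu$ is lower semicontinuous for weak convergence. This is the portmanteau theorem.

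**Envelopes.** Suppose $b=\sup H_k<\infty$. By definition, $U_k$ is concave and $v\leq U_k(v)\leq b$. It approaches its supremum as $v\uparrow b$, so it is non-decreasing. We extend it continuously to the closure of $H_k$. Its iterates $U_k^m$ are then continuous, concave and non-decreasing. Since $U_k-\mathrm{id}$ is concave and non-negative, it is either identically zero or positive throughout $H_k$.

For every link and move at a layer $k<D$,

$$
\limsup_n f(x_n)\leq U_k(f(x)).\tag{3}
$$

This is immediate from (2) if $f(x)\in H_k$. At an endpoint, mix in a trivial move with a different link value and let its weight tend to zero. The corresponding statements hold for $L_k$. Iterates of an infinite envelope are interpreted as infinite.

**Nested laws.** Put $E_D=H_D$ and $g_D=\mathrm{id}$. Given $E_k$ and $g_k$, let $X_k$ be the space of Borel probability measures on $E_k$ that integrate $|g_k|$, with the weak topology. Set $\Gamma_k(\mu)=\int g_k\,d\mu$. For $k<D$, define

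$$
E_k=\mathcal F_k\times\{\nu\in X_{k+1}:\Gamma_{k+1}(\nu)\in J_k\},\qquad
g_k(f,\nu)=f(\Gamma_{k+1}(\nu)).
$$

These spaces are separable and metrisable, and these functions are Borel.

A well-posed model determines random elements $\nu_k\in X_k$. Here $\nu_D$ is the law of $\phi$ given $y_{0:D-1}$, and $\nu_k$ is the law of $(f_k(y_{0:k},\cdot),\nu_{k+1})$ given $y_{0:k-1}$. Then $\gamma_k=\Gamma_k(\nu_k)$. We call $\nu_0$ the model's *nested law*.

**Lemma 2.** *Let $m=D-k+1$. Whether or not the layers are admissible, $\mu_n\to\mu$ in $X_k$ implies*

$$
L_k^m(\Gamma_k(\mu))\leq\liminf_n\Gamma_k(\mu_n)\leq\limsup_n\Gamma_k(\mu_n)\leq U_k^m(\Gamma_k(\mu)).\tag{4}
$$

*If $k=D$, or if (A3) holds at layer $k$, there is also $C'<\infty$ such that $e_n\to e$ in $E_k$ implies*

$$
1+|g_k(e)|\leq C'\liminf_n\,(1+|g_k(e_n)|).\tag{5}
$$

*Proof.* We use downward induction. We first prove (5), under its hypothesis, together with

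$$
\limsup_n g_k(e_n)\leq U_k^m(g_k(e)).\tag{6}
$$

For $k=D$, both follow from continuity. For $k<D$, write $e_n=(h_n,\nu_n)$ and $e=(h,\nu)$. Put $x_n=\Gamma_{k+1}(\nu_n)$, $x=\Gamma_{k+1}(\nu)$ and $U=U_{k+1}$. By induction, $\limsup x_n\leq U^{m-1}(x)$.

Suppose $U$ is finite and not the identity. Every $x'\in J_k$ with $x<x'<U^j(x)$ can be reached from $x$ in at most $j$ steps. This is clear for $j=1$. If $U^j(x)\leq x'<U^{j+1}(x)$, continuity gives $x''\in(x,U^j(x))$ with $U(x'')>x'$. This point lies in $J_k$, and one further step takes it to $x'$.

Moreover, $x_n<U^m(x)$ for large $n$. Indeed, either $U^{m-1}(x)=\sup H_{k+1}$, or $U^m(x)>U^{m-1}(x)$. Thus all sufficiently late terms above $x$ can be reached in at most $m$ steps. If $U\equiv\infty$, one step suffices. If $U=\mathrm{id}$, then $\limsup x_n\leq x$.

The same reasoning applies below $x$. Every subsequence therefore has a further subsequence of one of two kinds.

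1. We have $x_n\to x$. If $h$ is continuous, then $h_n(x_n)\to h(x)$. Otherwise $h_n=h$ eventually, and (3) and (A3) apply directly.
2. Each $x_n$ is reached from $x$ in at most $m$ steps. Iterating (3) gives $h_n(x_n)\leq U_k^m(h_n(x))$. Iterating (A3), when it holds, gives $1+|h_n(x)|\leq(C+1)^m(1+|h_n(x_n)|)$. Also $h_n(x)\to h(x)$.

This proves (6), and (5) with $C'=(C+1)^m$.

For the upper bound in (4), we may assume $U_k$ is finite, so that $g_k$ is bounded above. By (6), its least upper semicontinuous majorant $g^*$ satisfies $g_k\leq g^*\leq U_k^m\circ g_k$. The portmanteau theorem and Jensen's inequality give

$$
\limsup_n\Gamma_k(\mu_n)\leq\int g^*\,d\mu\leq U_k^m(\Gamma_k(\mu)).
$$

The lower bound is symmetric. ∎

**Lemma 3.** *If every layer is admissible, each $\Gamma_k$ is of Baire class one.*

*Proof.* We again use downward induction, first showing that $g_k$ is of Baire class one. This is clear for $k=D$. For $k<D$, partition $E_k$ into countably many closed pieces: one for all the continuous links, and one for each discontinuous link.

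On the first piece, $(f,\nu)\mapsto(f,\Gamma_{k+1}(\nu))$ pulls open rectangles back to $F_\sigma$ sets. By separability, it does so for all open sets. Composing with the continuous evaluation map proves the claim on this piece.

Now fix a discontinuous link $f$. By (A2), at least one of $L_{k+1},U_{k+1}$ is the identity. If both are, $\Gamma_{k+1}$ is continuous by (4), and (A1) proves the claim.

If only $L_{k+1}$ is the identity, then $\Gamma_{k+1}$ is lower semicontinuous and $f$ is left-continuous. The preimage under $f$ of an open set is a countable union of intervals $(s,t]$. Each set $\{\Gamma_{k+1}>s\}\cap\{\Gamma_{k+1}\leq t\}$ is the intersection of an open and a closed set, and is therefore $F_\sigma$. The remaining case is symmetric.

To pass to the integral, let $w$ be the greatest lower semicontinuous minorant of $1+|g_k|$. By (5),

$$w\leq1+|g_k|\leq C'w.$$

Choose bounded continuous $0\leq w_n\uparrow w$ and continuous $q_n\to g_k$ pointwise. Clip $q_n$ to $[-C'w_n,C'w_n]$. The resulting functions $\tilde q_n$ are bounded and continuous, converge to $g_k$, and are dominated by $C'(1+|g_k|)$. By dominated convergence, the continuous maps $\mu\mapsto\int\tilde q_n\,d\mu$ converge to $\Gamma_k$ throughout $X_k$. ∎

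**Lemma 4.** *If $X\subseteq X_0$ and $\Gamma_0|_X$ is of Baire class one, some non-adaptive scheme converges almost surely on all well-posed models with nested law in $X$.*

*Proof.* Write $\mathcal P(K)$ for the probability measures on $K$. Choose metric compactifications $\bar{\mathcal F}_k$, and set

$$
\bar X_D=\mathcal P([-\infty,\infty]),\qquad
\bar X_k=\mathcal P(\bar{\mathcal F}_k\times\bar X_{k+1}).
$$

Use a compatible metric on $[-\infty,\infty]$, sum metrics on products, and the 1-Wasserstein metric $W$ on measures. Each $\bar X_k$ is compact and contains $X_k$ as a topological subspace.

Draw a sample tree with $N$ children at every node. Replacing conditional laws by empirical laws, from the leaves upwards, gives $\hat\nu_0\in\bar X_0$.

On a compact metric space, the expected Wasserstein error of an empirical law tends to zero uniformly over the true law, as is seen by taking a finite partition into small cells. At each layer, estimating the children's laws adds at most the average of their errors. Hence $\mathbb EW(\hat\nu_0,\nu_0)\to0$ uniformly over well-posed models.

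Choose deterministic sizes $N_n$ that make this expectation at most $4^{-n}$, and call the resulting estimates $\hat\mu_n$. By Markov's inequality and Borel–Cantelli, almost surely $W(\hat\mu_n,\nu_0)\leq2^{-n}$ for all large $n$. We work on this event.

For each integer $r\geq0$, cover $X$ by relatively closed sets $C_{r,1},C_{r,2},\dots$ on which $\Gamma_0$ is within $2^{-r}$ of constants $v_{r,1},v_{r,2},\dots$. Set $T_{n,r}=v_{r,i}$ for the least $i$ with $W(\hat\mu_n,C_{r,i})\leq2^{-n}$, or zero if there is none.

The first set containing $\nu_0$ eventually qualifies. Each earlier set has positive distance from $\nu_0$ and eventually does not. Thus $|T_{n,r}-I|\leq2^{-r}$ for all large $n$.

To combine these accuracies, put $S_{n,0}=T_{n,0}$. Let $S_{n,r}$ be the point nearest to $T_{n,r}$ within distance $3\cdot2^{-r}$ of $S_{n,r-1}$, and output $\hat I_n=S_{n,n}$. For fixed $r$ and large $n$, no clipping occurs up to index $r$. Therefore

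$$
|\hat I_n-I|\leq2^{-r}+\sum_{s>r}3\cdot2^{-s}=4\cdot2^{-r}.
$$

Since $r$ is arbitrary, $\hat I_n\to I$. ∎

Theorem 1 follows from Lemmas 3 and 4 with $X=X_0$.

## Appendix B. Proof of Convergence under Moment Conditions (Theorem 2)

Let $\psi(t)=|t|\log(1+|t|)$. Define functions with values in $[0,\infty]$ by

$$
M_D=\psi,\qquad m_k(\mu)=\int M_k\,d\mu,\qquad
M_k(f,\nu)=m_{k+1}(\nu)+\psi(g_k(f,\nu))\quad(k<D).
$$

We show by downward induction that $m_k$ is lower semicontinuous, and that $\Gamma_k$ is continuous on each set $\{m_k\leq R\}$.

If $e_n\to e$ and $M_k(e_n)$ is bounded, then $g_k(e_n)\to g_k(e)$. This is clear for $k=D$. For $k<D$, it follows from the induction hypothesis and continuity of the links. Consequently $M_k$ is lower semicontinuous.

For each $\delta>0$, superlinearity of $\psi$ gives a constant $c_\delta$ with

$$\delta M_k\pm g_k\geq\delta M_k/2-c_\delta.$$

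Thus $\delta M_k\pm g_k$ are bounded below. They are also lower semicontinuous, because $M_k$ is bounded along any sequence on which one of them is bounded above.

By the portmanteau theorem, $m_k$ and $\delta m_k\pm\Gamma_k$ are lower semicontinuous. If $\mu_n\to\mu$ within $\{m_k\leq R\}$, it follows that

$$\limsup_n|\Gamma_k(\mu_n)-\Gamma_k(\mu)|\leq\delta R.$$

Letting $\delta\downarrow0$ completes the induction.

The set $X=\{m_0<\infty\}$ is now a countable union of closed sets on which $\Gamma_0$ is continuous. Hence $\Gamma_0|_X$ is of Baire class one. The moment assumption says exactly that $\nu_0\in X$, so Lemma 4 applies. ∎

## Appendix C. Proof of Inherent Inconsistency (Theorem 3)

*Proof of Lemma 1.* Fix $n$. There are countably many finite transcripts of queries and replies. The probability of halting with a given transcript is a factor independent of $\omega$, multiplied by finitely many transition probabilities. It is therefore continuous in $\omega$.

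These probabilities sum to one, so Scheffé's lemma makes the law of the transcript continuous in total variation. Given the transcript, the law of the output does not depend on $\omega$. Now clip $\hat I_n$ to a bounded interval containing all values $I(\omega)$. Its expectation is continuous in $\omega$ and, by consistency, converges to $I(\omega)$. ∎

**Trees.** A *$k$-tree* $P$ is a model for layers $k,\dots,D$ with integer labels that is well posed at every history, including those of probability zero. Write $\gamma(P)$ for its value and $\|P\|$ for the mean absolute value of its outer integrand.

We write $P_n\to P$ if the trees have the same links and the same $\phi$, and every transition probability converges. By induction, this implies convergence of their nested laws in $X_k$. In a *continuous family* of trees, the links and $\phi$ are fixed and the transition probabilities are continuous.

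We use three constructions.

*Point trees.* Given $f\in\mathcal F_k$ and a $(k+1)$-tree $Q$ with value in $J_k$, let $[f,Q]$ have a deterministic first label, with $f$ and $Q$ attached to every label. Its value is $f(\gamma(Q))$. At layer $D$, a point tree has constant $\phi$.

*Mixtures.* For probability weights $\lambda_j$, the mixture $\sum_j\lambda_jP_j$ first draws the pair $(j,i)$ with probability $\lambda_jp_j(i)$, where $p_j$ is the first-label distribution of $P_j$. It then continues as $P_j$ does after label $i$. Pairs are encoded as integers, and labels of weight zero are retained. If $\sum_j\lambda_j\|P_j\|<\infty$, this is a tree with value $\sum_j\lambda_j\gamma(P_j)$. Its transition probabilities are continuous in the weights and the components. By downward induction, every $v\in H_k$ is the value of a mixture of two point trees.

*Dilution.* Suppose $R_n\to R$ and $\theta_n\in[0,1]$. Write $\theta_n=\sum_{i\geq1}2^{-i}b_{n,i}$ in binary. Form a mixture with weights $2^{-i}$, whose $i$th component is $R_n$ if $b_{n,i}=1$ and $R$ otherwise. Its value is $\theta_n\gamma(R_n)+(1-\theta_n)\gamma(R)$. These mixtures converge to $\sum_i2^{-i}R$, even if $\theta_n$ does not converge.

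**Lemma 5.** *Let $v\in H_k$. Suppose that $v_n\to v$, or that $v_n\equiv v'$ with $L_k(v)<v'<U_k(v)$. Then there are $k$-trees $P_n\to P$ with $\sup_n\|P_n\|<\infty$, $\gamma(P)=v$, and $\gamma(P_n)=v_n$ for all large $n$.*

In particular, every move at layer $k-1$ is realised by convergent $k$-trees. We discard finitely many terms when convenient.

*Proof.* If $v_n\to v$, vary the weights in a mixture of two fixed trees with values on either side of $v$. For a constant sequence, we treat $v'>v$; the other direction is symmetric.

If $H_k$ is unbounded above, choose a tree $R_0$ with value $v$ and point trees $R_n$ with values $r_n\to\infty$, where $r_n>v'$. In a mixture of this fixed list, put weight $\epsilon_n=(v'-v)/(r_n-v)$ on $R_n$ and the rest on $R_0$. Its value is $v'$. Since $\epsilon_n\to0$ and $\epsilon_n|r_n|$ is bounded, the other requirements hold.

If $H_k$ is bounded above, then $v<v'<U_k(v)$ forces $k<D$, and we use downward induction. By (2), there is a finite combination of links and moves with initial value $v$ and limiting value greater than $v'$. Pass to a subsequence in each move so that each upper limit is a finite limit.

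Realise the moves by the induction hypothesis, attach their links and mix. This gives $R_n\to R$ with bounded $\|R_n\|$, $\gamma(R)=v$ and eventually $\gamma(R_n)>v'$. Dilute with $\theta_n=(v'-v)/(\gamma(R_n)-v)$. ∎

Call layer $k$ *obstructed* if there is a continuous family of $k$-trees, indexed by a compact metric space, whose value is bounded and not of Baire class one.

Recall $\Omega$, $F_j$, $F$ and $n_j$ from Section 3. Given $Q_n\to Q$, define

$$
Q^{[j]}(\omega)=\begin{cases}Q,&\omega\in F_j,\\ Q_{n_j(\omega)},&\omega\notin F_j.\end{cases}
$$

This family is continuous, because $n_j$ is locally constant off $F_j$ and tends to infinity on approaching $F_j$.

**Lemma 6.** *A layer that is not admissible is obstructed.*

*Proof.* **Suppose (A3) fails.** After taking subsequences, there are links $h_j$ and moves $(x_j;x_{j,n})$ such that

$$|h_j(x_j)|\geq2^{j+3}(1+|h_j(x_{j,n})|)\qquad\text{for all }j,n\geq1.$$

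Realise the moves by $Q_{j,n}\to Q_j$. Mix the trees $[h_j,Q_j^{[j]}(\omega)]$ with weights $1/|h_j(x_j)|$, and put the remaining weight on a fixed tree.

The $j$th component contributes $\pm1$ on $F_j$, and at most $2^{-j-3}$ in absolute value elsewhere. Since the $F_j$ are disjoint, the mixture is well posed and its value is bounded. For some constant $c$, the value is within $1/8$ of $c$ off $F$, and at distance at least $7/8$ from $c$ on $F$. It is therefore nowhere continuous.

**Suppose (A3) holds and (A2) fails.** By symmetry, assume that $U_{k+1}\neq\mathrm{id}$ and that a link $f$ is not left-continuous at $x$. Choose $t>0$ with $x-t\in J_k$ and $U_{k+1}(x-t)>x$. Lemma 5 gives $Q_n\to Q$ with bounded $\|Q_n\|$, $\gamma(Q)=x-t$ and $\gamma(Q_n)=x$.

Choose $\eta>0$ and $d_j>0$ such that

$$\sum_jd_j\leq t,\qquad |f(x-d_j)-f(x)|\geq\eta.$$

Mix the trees $Q^{[j]}(\omega)$ with weights $d_j/t$, putting the remaining weight on $Q_1$. This mixture is well posed. Its value is $x-d_j$ on $F_j$ and $x$ off $F$.

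Attaching $f$ gives a nowhere continuous value. This value is bounded by (A3), since there is a step from each $x-d_j$ to $x$.

**Suppose (A3) holds and (A1) fails.** Let $f$ be a link that is not of Baire class one, and let $w$ be the greatest lower semicontinuous minorant of $1+|f|$. Then $1+|f|\leq(C+1)w$. Intersecting the sets $\{w\leq i\}$ with compact subintervals of $J_k$ gives a countable compact cover, with $f$ bounded on each member.

On some member $K$, the restriction of $f$ is not of Baire class one. Take two $(k+1)$-trees with values on either side of $K$. Mix them, continuously in $x\in K$, to have value $x$, and attach $f$. This is the required family. ∎

It remains to show that outer layers cannot remove an obstruction.

**Lemma 7.** *If layer $k+1$ is obstructed, so is layer $k$.*

*Proof.* By Lemma 6, we may assume that layer $k$ is admissible. Let $Q(\omega)$ be an obstructing family of $(k+1)$-trees, with value $u(\omega)$ in a compact interval $T$.

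Since $u$ is not of Baire class one, it is neither upper nor lower semicontinuous. By (4), neither envelope at layer $k+1$ is the identity. Condition (A2) therefore makes every link in $\mathcal F_k$ continuous. Fix a non-constant link $f$.

Suppose that layer $k$ is not obstructed, and consider

$$\mathcal A=\{h\in C(T):h\circ u\text{ is of Baire class one}\}.$$

This is a uniformly closed algebra containing the constants. It also contains

$$h(s)=f(\lambda s+(1-\lambda)v)\tag{7}$$

whenever $0<\lambda<1$, $v\in H_{k+1}$ and $\lambda T+(1-\lambda)v\subseteq J_k$. Indeed, $h\circ u$ is bounded, and is the value obtained by mixing $Q(\omega)$ with a fixed tree of value $v$ and attaching $f$.

These functions separate points of $T$. Given $s<s'$, choose $[a,b]\subset J_k$ with $f(a)\neq f(b)$ and divide it into $n$ equal parts. Some part $[x,x']$ has $f(x)\neq f(x')$. Set

$$\lambda=\frac{x'-x}{s'-s},\qquad v=\frac{x-\lambda s}{1-\lambda}.$$

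For large $n$, $\lambda$ is small, and both $v$ and $\lambda T+(1-\lambda)v$ lie in a neighbourhood of $[a,b]$ contained in $J_k$. The function (7) then satisfies $h(s)=f(x)\neq f(x')=h(s')$.

By the Stone–Weierstrass theorem, $\mathcal A=C(T)$. Taking $h=\mathrm{id}$ makes $u$ of Baire class one, a contradiction. ∎

If any layer is not admissible, Lemmas 6 and 7 show that layer 0 is obstructed. The obstructing family has fixed links and fixed $\phi$, so Lemma 1 proves Theorem 3.

## Appendix D. Proofs of the Corollaries

*Corollary 1.* For bounded $H$, both envelopes are the identity, so the only moves are convergent sequences. Conditions (A1) and (A3) give the first row.

For $H=(0,\infty)$, the steps are exactly the pairs $x<x'$. Left-continuity implies (A1). Together with the stated inequality, it also gives (A3) for convergent moves.

For $H=\mathbb R$, every pair is a step. Thus (A2) is continuity and (A3) is boundedness. ∎

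*Corollary 2.* Condition (A3) is automatic, and one-sided continuity implies (A1). This gives the middle column.

By (2) and (3), $U_k=\mathrm{id}$ exactly when $\limsup f(x_n)\leq f(x)$ for every link and move. The corresponding statement holds for $L_k$. From the exact state, these are the definitions of semicontinuity.

From the lower state, $U_{k+1}-\mathrm{id}$ is bounded away from zero on compact subsets of $J_k$. Any $x<x'$ in $J_k$ are therefore joined by finitely many steps. For left-continuous links, it follows that $L_k=\mathrm{id}$ exactly when all links are non-decreasing, and $U_k=\mathrm{id}$ exactly when all are non-increasing. Both cannot hold, since some link is non-constant. The upper state is symmetric.

From the free state, finite chains of steps join any two points in both directions, so neither envelope is the identity. ∎

*Corollary 3.* For necessity, take all intervals to be $(0,1)$. By Corollary 2, an innermost block of strict thresholds produces the lower state. A weak threshold is then inadmissible, since it is not left-continuous. The reverse order is symmetric.

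For sufficiency, take $H_D=J_k=(-1,2)$ and add the constant links $-1$ and $2$ to each family. Every model in the corollary is then well posed. If all thresholds are strict, each layer $k<D$ is admissible and lower. If all are weak, each is admissible and upper. Theorem 1 applies in both cases. ∎
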